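\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}
\numberwithin{equation}{section}
\renewcommand{\epsilon}{\varepsilon}
\newcommand{\der}{\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\n}{\mathbf{n}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\HS}[1]{\|#1\|_{\mathrm{HS}}}
\DeclareMathOperator{\Per}{Per}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\logdet}{logdet}
\DeclareMathOperator{\Dim}{Dim}
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}[prop]{Lemma}
\newtheorem{theo}[prop]{Theorem}

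\title{Sharp error asymptotics for the approximate likelihood of stationary determinantal point processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The likelihood of a stationary determinantal point process observed in a window $W$ involves a kernel that depends on $W$ and can rarely be computed. Poinas and Lavancier proposed to replace it by its whole-space counterpart. They proved that the error vanishes uniformly in the parameter on $\Z^d$, and left the case of $\R^d$ open. We determine the size of this error. For the Gaussian, Cauchy and Whittle--Mat\'ern families on $\R^d$, its exact order is the perimeter-to-volume ratio of $W$. On large convex windows in dimension $d\ge2$, its leading term is a deterministic surface integral, uniformly in the parameter. At the true parameter, we give matching upper and lower bounds for all kernels and all windows. We also remove all decay and positivity assumptions from the consistency theorem, on both $\R^d$ and $\Z^d$: it suffices that the spectral densities be positive on sets of volume at least the true intensity. This condition is sharp, and we compute the limiting error of the Bessel family when it fails.
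\end{abstract}

\section{Introduction}

Determinantal point processes (DPPs) have become standard models for regular point patterns since the work of Lavancier, M{\o}ller and Rubak \cite{LMR}. We consider one realization of a stationary DPP on $\R^d$ or $\Z^d$, observed in a large window $W$. Its density is given by Macchi's formula \cite{Macchi} in terms of a kernel $L_{[W]}$, which solves an integral equation on $W$ and has in general no closed form.

Poinas and Lavancier \cite{PL} approximate the normalized log-likelihood $l$ by a function $\tilde l$ in which $L_{[W]}$ is replaced by an explicit stationary kernel. Their main theoretical result \cite[Proposition 3.2 and Corollary 3.3]{PL} is that $\sup_\theta|\tilde l-l|\to0$ almost surely on $\Z^d$, when the kernels are $O(\|x\|^{-d-\tau})$ and their Fourier transforms are continuous and positive. No rate is given. Their proof needs a lower bound on the eigenvalues of kernel matrices. There is no such bound on $\R^d$, where they leave the question open. Their simulations also show marked edge effects, which a consistency statement cannot quantify.

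Our main result, Theorem~\ref{th:surface}, is a second-order version of their theorem on $\R^d$. For a class of models containing the Gaussian, Cauchy and Whittle--Mat\'ern families, we show that $\E\sup_\theta|\tilde l-l|\le C\Per(W)/|W|$ for every window. For dilated convex windows and $d\ge2$ we obtain
\[
\tilde l(\theta|X)-l(\theta|X)=\frac1{|W|}\int_{\partial W}b_\theta(\n(u))\,\der u+o\Big(\frac{\Per(W)}{|W|}\Big)
\]
in mean, uniformly in $\theta$, where $b_\theta$ is a deterministic function of the outer normal $\n$. Two further results require no regularity of the kernels. Theorem~\ref{th:true} gives the mean error at the true parameter up to explicit constants, for every window. Theorem~\ref{th:valid} gives a sharp condition for the error to vanish. It contains the theorem of \cite{PL}, settles the continuous case, and shows that the approximation can be inconsistent.

The deterministic part of the likelihood is a Wiener--Hopf determinant, whose surface term goes back to Kac \cite{Kac} and Widom \cite{Widom}. The difficulty lies in the random part, a ratio of determinants of two ill-conditioned matrices. When the configuration is all of $\Z$, this is a ratio of Toeplitz determinants, as studied at first order by M\'at\'e, Nevai and Totik \cite{MNT}. We express the error through the residual variance left when one extrapolates from the observed points to a location outside $W$, and then control how far such extrapolation reaches. This leads to spans of kernels sampled along a DPP, which were studied for projection kernels in \cite{Ghosh,BQS}. Other asymptotic results on DPP inference concern different questions: contrast estimators and estimating functions in growing windows \cite{BL,LPW}, and likelihood estimation from independent samples on a finite set \cite{BMRU,HuShi}.

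Section~\ref{sec:def} fixes the notation. The results are stated in Section~\ref{sec:lik} and specialized to the usual models in Section~\ref{sec:appli}. Section~\ref{sec:concl} discusses their limits. The proofs are in Section~\ref{sec:proofs} and use three lemmas from the appendix.

\section{Definitions and notation}\label{sec:def}

The space $\X$ is $\R^d$ or $\Z^d$, with dual group $\X^*=\R^d$ or $\R^d/\Z^d$. Integrals and volumes $|\cdot|$ refer to Lebesgue measure, or to counting measure on $\Z^d$. A \emph{window} is a compact set of positive volume. We write $\cB(x,r)$ for a closed ball, $W^t$ for the closed $t$-neighbourhood of $W$, $W^c$ for its complement, and $Q=[0,1)^d\cap\X$. The operator $P_A$ on $L^2(\X)$ is multiplication by $\one_A$, and $\HS{\cdot}$ is the Hilbert--Schmidt norm. For a kernel $F$ and a finite set $Y$, we put $F[Y]=(F(x,y))_{x,y\in Y}$.

The perimeter of a compact set $U\subset\R^d$ satisfies $|U\setminus(U+x)|\le\|x\|\Per(U)$. Hence, for $f\ge0$ and $t\ge0$,
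\begin{equation}\label{eq:per}
\int_U\int_{(U^t)^c}f(x-z)\,\der z\,\der x\le\Per(U)\int_{\|x\|\ge t}\|x\|f(x)\,\der x .
\end{equation}

A \emph{spectral density} is a nonzero integrable function $\phi:\X^*\to[0,1]$. It defines the kernel $K(x,y)=K_0(x-y)$, where $K_0(x)=\int\phi(\xi)e^{2i\pi\langle x,\xi\rangle}\der\xi$, and the convolution operator $\cK$. The associated stationary DPP has joint intensities $\det K[Y]$. Throughout, $X$ is the DPP with spectral density $\phi^*$, its intensity is $\rho^*=\int\phi^*$, and $N(W)=\#(X\cap W)$.

We use the following facts on DPPs with Hermitian kernels.
\begin{itemize}
\item[(F1)] Let $A$ be a continuous positive semi-definite kernel on a window $W$, with operator $\cA$. The process with density $e^{|W|}\det A[Y]/\det(\cI+\cA)$ with respect to the unit Poisson process is the DPP with operator $\cA(\cI+\cA)^{-1}$ \cite{Macchi}.
\item[(F2)] The tail $\sigma$-field of a DPP is trivial \cite{OO,BQS,Lyons18}. In particular $X$ is mixing.
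\item[(F3)] Bounded increasing functions of the restrictions of a DPP to two disjoint sets have non-positive covariance. If the operators of two DPPs satisfy $\cK_1\le\cK_2$, the second process stochastically dominates the first \cite{Goldman}, \cite[Section 3.7]{Lyons14}.
\item[(F4)] If a DPP has finite mean cardinality $\mu$, and $f$ changes by at most $1$ when a point is added, then $\mathbb P(|f-\E f|\ge a)\le5\exp(-a^2/(16(a+2\mu)))$ \cite[Theorem 3.5]{PP}.
\end{itemize}

Given $\phi$, let $T=\cK^{1/2}$, let $k\in L^2(\X)$ have Fourier transform $\sqrt\phi$, and put $k_x=k(\cdot-x)$. Then $Tg(x)=\langle g,k_x\rangle$ is continuous in $x$, and $K(x,y)=\langle k_y,k_x\rangle$. For $Y\subset\X$, let $V_Y$ be the closed span of $(k_y)_{y\in Y}$ and $\Pi_Y$ the orthogonal projection onto it. Thus $g\perp V_Y$ if and only if $Tg$ vanishes on $Y$. A nonzero trigonometric polynomial vanishes only on a null set, so $V_Y$ has dimension $\#Y$ when $Y$ is finite. A superscript $\phi$ or $\theta$ indicates the spectral density when needed.

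\section{Error of the approximate likelihood}\label{sec:lik}

\subsection{The likelihood and its approximation}

We fix $M\in(0,1)$ and a model $\{\phi_\theta,\ \theta\in\Theta\}$. We always assume that $\Theta$ is a compact metric space, that each $\phi_\theta$ is a spectral density bounded by $M$, and that $\theta\mapsto\phi_\theta$ is continuous in $L^1(\X^*)$. Unless stated otherwise, $\phi^*$ need not belong to the model.

Let $\cK_W=P_W\cK P_W$. Let $L$ and $L_{[W]}$ be the continuous kernels of $\cK(\cI-\cK)^{-1}$ and of $\cL_{[W]}=\cK_W(\cI-\cK_W)^{-1}$, on $\X$ and on $W$ respectively. The normalized log-likelihood and the approximation of \cite{PL} are
\begin{align*}
l(\theta|X)&=1+\frac1{|W|}\logdet(\cI-\cK^\theta_W)+\frac1{|W|}\logdet L^\theta_{[W]}[X\cap W],\\
\tilde l(\theta|X)&=1+\int_{\X^*}\log(1-\phi_\theta)+\frac1{|W|}\logdet L^\theta[X\cap W].
\end{align*}

\subsection{An exact formula for the error}

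Fix $\theta$ and omit it from the notation. For a measurable weight $w:\X\to[0,1]$, define
\[
B^w=(\cI-TwT)^{-1},\qquad \cL^w=TB^wT=\sum_{j\ge0}\cK(w\cK)^j,\qquad L^w(x,y)=\langle B^wk_y,k_x\rangle .
\]
The operator $B^w$ increases with $w$, and $\cI\le B^w\le(1-M)^{-1}\cI$. The function $L^w$ is the kernel of $\cL^w$. It equals $L$ for $w=1$, and it equals $L_{[W]}$ on $W^2$ for $w=\one_W$. For $Y\subset\X$, let
\begin{equation}\label{eq:v}
v^w(z|Y)=\min_{g\in V_Y}\langle B^w(k_z-g),k_z-g\rangle .
\end{equation}
This is the kriging variance at $z$, given the values on $Y$, for the covariance $L^w$. If $Y$ is finite and $z\notin Y$, it equals $\det L^w[Y\cup\{z\}]/\det L^w[Y]$.

For a closed set $W$ and $s\in[0,1]$, put $w_s=\one_W+s\one_{W^c}$ and
\begin{equation}\label{eq:gamma}
\gamma_W(s,z;X)=\int_{\X^*}\frac{\phi}{1-s\phi}-v^{w_s}(z|X\cap W).
\end{equation}

\begin{prop}\label{prop:formula}
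For every window $W$ and every configuration $X$,
\[
\tilde l(\theta|X)-l(\theta|X)=\frac1{|W|}\int_0^1\int_{W^c}\gamma^\theta_W(s,z;X)\,\der z\,\der s .
\]
\end{prop}

\subsection{Theoretical results}

We first determine when the error vanishes. The following condition is implied by the one used in \cite{PL}.

\medskip
\noindent\textbf{Condition $(\mathcal W)$}: the windows $W_n$ satisfy $|\{x\in W_n:\dist(x,W_n^c)\le r\}|=o(|W_n|)$ for all $r>0$, and $\sum_ne^{-\delta|W_n|}<\infty$ for all $\delta>0$.

\begin{theo}\label{th:valid}
Let $\X$ be $\R^d$ or $\Z^d$, and let $W=W_n$ satisfy $(\mathcal W)$. Put $\beta_\theta=|\{\phi_\theta>0\}|\in(0,\infty]$ and $\beta=\inf_\theta\beta_\theta$. Almost surely,
\begin{equation}\label{eq:upper}
\limsup_{n\to\infty}\ \sup_{\theta\in\Theta}|\tilde l(\theta|X)-l(\theta|X)|\le(\rho^*-\beta)_+\log\frac1{1-M}.
\end{equation}
In particular, the error vanishes uniformly if $\beta\ge\rho^*$. Conversely, if $\phi_\theta\ge m>0$ on $\{\phi_\theta>0\}$, then almost surely
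\begin{equation}\label{eq:lower}
\liminf_{n\to\infty}\big(\tilde l(\theta|X)-l(\theta|X)\big)\ge(\rho^*-\beta_\theta)_+\log\frac1{1-m}.
\end{equation}
\end{theo}

Under the assumptions of \cite[Corollary 3.3]{PL} we have $\X=\Z^d$ and $\beta=1\ge\rho^*$, so that result is a special case.

At the true parameter, the size of the error is governed by
\[
\cE_W=\HS{P_W\cK P_{W^c}}^2=\int_W\int_{W^c}|K_0(x-z)|^2\,\der z\,\der x .
\]

\begin{theo}\label{th:true}
Let $\X$ be $\R^d$ or $\Z^d$, and let $\phi^*=\phi_{\theta^*}$ with $\theta^*\in\Theta$. For every window $W$,
\[
\frac{(1-M)^3}{2(1+M)^4}\,\frac{\cE^{\theta^*}_W}{|W|}\le\E\big[\tilde l(\theta^*|X)-l(\theta^*|X)\big]\le\frac1{2(1-M)^4}\,\frac{\cE^{\theta^*}_W}{|W|}.
\]
\end{theo}

Both constants tend to $1/2$ as $M\to0$. Let $W=R\Omega$, where $\Omega\subset\R^d$ is a convex body and $R\ge1$. Then $|W\setminus(W+x)|\asymp R^{d-1}\min(\|x\|,R)$, so
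\begin{equation}\label{eq:rate}
\E\big[\tilde l(\theta^*|X)-l(\theta^*|X)\big]\asymp\frac1R\int_{\R^d}\min(\|x\|,R)\,|K_0^{\theta^*}(x)|^2\,\der x .
\end{equation}
The mean error is therefore never $o(1/R)$, and it is $O(1/R)$ if and only if
\begin{equation}\label{eq:szego}
\int_{\R^d}\|x\|\,|K_0^{\theta^*}(x)|^2\,\der x<\infty .
\end{equation}

To reach this rate uniformly in $\theta$, we assume some regularity.

\medskip
\noindent\textbf{Condition $(\mathcal R_1)$}: each $\phi_\theta$ is positive and locally Lipschitz on $\R^d$, and for all $a>0$,
\[
\sup_{\theta\in\Theta}\int_{\R^d}\frac{\phi_\theta(\xi)^2+\|\nabla\phi_\theta(\xi)\|^2}{\inf_{\cB(\xi,a)}\phi_\theta}\,\der\xi<\infty .
\]

\noindent\textbf{Condition $(\mathcal R_2)$}: for each $\theta$, the function $\phi_\theta^{p_0}$ is integrable for some $p_0\in(0,1)$. Each ratio $\log\phi_{\theta'}/\log\phi_\theta$ is bounded on $\R^d$, and it tends uniformly to $1$ as $\theta'\to\theta$.

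\medskip
For a unit vector $\n$, let $H_\n=\{x:\langle x,\n\rangle\le0\}$ and
\begin{equation}\label{eq:b}
b_\theta(\n)=\int_0^1\int_0^\infty\E\big[\gamma^\theta_{H_\n}(s,\tau\n;X)\big]\,\der\tau\,\der s .
\end{equation}

\begin{theo}\label{th:surface}
Let $\X=\R^d$.
\begin{itemize}
\item[(i)] Under $(\mathcal R_1)$, there is a constant $C$ such that, for every window $W$,
\[
\E\sup_{\theta\in\Theta}|\tilde l(\theta|X)-l(\theta|X)|\le C\,\frac{\Per(W)}{|W|}.
\]
\item[(ii)] Let $d\ge2$ and $\phi^*=\phi_{\theta^*}$ with $\theta^*\in\Theta$. Assume either that $(\mathcal R_1)$ and $(\mathcal R_2)$ hold, or that $\Theta=\{\theta^*\}$ and \eqref{eq:szego} holds. Then \eqref{eq:b} converges absolutely. For every convex body $\Omega$ and $W=R\Omega$,
\[
\E\sup_{\theta\in\Theta}\Big|R\big(\tilde l(\theta|X)-l(\theta|X)\big)-\frac1{|\Omega|}\int_{\partial\Omega}b_\theta(\n(u))\,\der u\Big|\underset{R\to\infty}\longrightarrow0,
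\]
where $\der u$ is surface measure and $\n(u)$ is the outer normal. The surface integral is strictly positive at $\theta=\theta^*$.
\end{itemize}
\end{theo}

\section{Application to standard parametric families}\label{sec:appli}

We use the parametrizations of \cite[Table 1]{PL}, with intensity $\rho$, range $\alpha$ and, for the Whittle--Mat\'ern family, shape $\sigma$. The maximum of $\phi_\theta$ is $\rho/\rho_{\max}$, where $\rho_{\max}$ depends continuously on the other parameters. Let $\Theta$ be any compact set of positive parameters on which $\rho<\rho_{\max}$, and let $\theta^*\in\Theta$.

\subsection{Gaussian, Cauchy and Whittle--Mat\'ern kernels}

Here $\phi_\theta=(\rho/\rho_{\max})e^{-u_\theta}$, where $u_\theta(\xi)$ is respectively
\[
\|\pi\alpha\xi\|^2,\qquad\|2\pi\alpha\xi\|,\qquad(\sigma+d/2)\log(1+\|2\pi\alpha\xi\|^2).
\]
In the last two cases $\nabla u_\theta$ is bounded, so the integrand in $(\mathcal R_1)$ is at most $C\phi_\theta$. In the Gaussian case it is at most $Ce^{C\|\xi\|}\phi_\theta(\xi)$. Hence $(\mathcal R_1)$ holds. In all three cases $\phi_\theta^{p_0}$ is integrable for $p_0$ close to $1$, and $u_{\theta'}/u_\theta$ is bounded and tends uniformly to $1$ as $\theta'\to\theta$. This gives $(\mathcal R_2)$.

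All three theorems therefore apply, with $\beta=\infty$ and with $\sigma$ allowed to vary. By isotropy, $b_\theta$ does not depend on $\n$. For $d\ge2$ and dilated convex windows, the leading term of the error is thus $b_\theta\Per(W)/|W|$, with $b_{\theta^*}>0$.

\subsection{Bessel-type kernels}

Here $\phi_\theta$ is $\rho/\rho_{\max}(\alpha)$ times the indicator of a ball of volume $\rho_{\max}(\alpha)$. Theorem~\ref{th:valid}, applied to the single parameter $\theta$ with $m=M=\rho/\rho_{\max}(\alpha)$, gives
\[
\tilde l(\theta|X)-l(\theta|X)\overset{a.s.}\longrightarrow\big(\rho^*-\rho_{\max}(\alpha)\big)_+\log\frac{\rho_{\max}(\alpha)}{\rho_{\max}(\alpha)-\rho}.
\]
Together with \eqref{eq:upper}, this shows that the approximation is uniformly consistent on $\Theta$ if and only if $\rho_{\max}(\alpha)\ge\rho^*$ throughout $\Theta$. By the asymptotics of Bessel functions, the integral of $|K_0|^2$ over $\{r\le\|x\|\le2r\}$ is of order $1/r$ for large $r$. By \eqref{eq:rate}, the mean error at $\theta^*$ on $R\Omega$ is of exact order $(\log R)/R$.

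\section{Conclusion}\label{sec:concl}

For the three regular families above, the error of the stationary approximation is a boundary effect whose leading term is deterministic when $d\ge2$. In the plane it has order $|W|^{-1/2}$, the usual order of sampling fluctuations, and in higher dimensions it is larger. This is in line with the need for edge corrections observed in \cite{PL}.

Some questions are not treated here. The expansion is proved for convex windows only, and the rate for Bessel kernels at the true parameter only. When $\beta_\theta<\rho^*$, we prove inconsistency only for spectral densities bounded away from zero on the set where they are positive. We study neither the periodic correction of \cite{PL} nor the maximizers of $l$ and $\tilde l$.

\section{Proofs of Section \ref{sec:lik}}\label{sec:proofs}

We abbreviate $P=P_W$ and $P^c=P_{W^c}$, and we write $\cL^s$ for the constant weight $w=s$. The error splits as $|W|(\tilde l-l)=D_W(X\cap W)-d_W$, where
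\[
D_W(Y)=\logdet L^{w_1}[Y]-\logdet L^{w_0}[Y],\qquad d_W=\logdet(\cI-\cK_W)-|W|\int\log(1-\phi).
\]
The map $\theta\mapsto k^\theta$ is continuous in $L^2$, and $\theta\mapsto T^\theta$ is strongly continuous. Hence $L^w(x,y)$, $d_W$ and, for finite $Y$, $\Pi_Y$, $v^w(z|Y)$ and $D_W(Y)$ are continuous in $\theta$. In particular, the suprema below are measurable.

\subsection{Proof of Proposition \ref{prop:formula}}

The identity $B^w-B^{w'}=B^wT(w-w')TB^{w'}$ gives, for all $x,y$,
\begin{equation}\label{eq:res}
L^w(x,y)-L^{w'}(x,y)=\int L^w(x,z)(w-w')(z)L^{w'}(z,y)\,\der z .
\end{equation}
For finite $Y$, let $L^w(Y,z)$ be the column vector $(L^w(y,z))_{y\in Y}$. Define the non-negative quantities
\begin{align*}
q^w(z|Y)&=L^w(z,z)-v^w(z|Y)=L^w(Y,z)^*L^w[Y]^{-1}L^w(Y,z),\\
p(s,z)&=L^{w_s}(z,z)-L^s(z,z)=(1-s)\int_WL^s(z,x)L^{w_s}(x,z)\,\der x .
\end{align*}
Since $L^s(z,z)=\int\phi/(1-s\phi)$, we have $\gamma_W(s,z;X)=q^{w_s}(z|X\cap W)-p(s,z)$. It suffices to prove that
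\begin{equation}\label{eq:Dd}
D_W(Y)=\int_0^1\int_{W^c}q^{w_s}(z|Y)\,\der z\,\der s,\qquad d_W=\int_0^1\int_{W^c}p(s,z)\,\der z\,\der s .
\end{equation}

By \eqref{eq:res}, $\partial_sL^{w_s}[Y]=\int_{W^c}L^{w_s}(Y,z)L^{w_s}(Y,z)^*\der z$. Differentiating $\logdet L^{w_s}[Y]$ gives the first identity.

For the second, let $\cA=P\cL^sP$ and $\Lambda(s)=\logdet(\cI-(1-s)\cA)$. We have $0\le(1-s)\cA\le M\cI$. Since $PT$ is Hilbert--Schmidt, $\cA$ is continuously differentiable in trace norm, with derivative $\cA^2+P\cL^sP^c\cL^sP$. Therefore
\[
\Lambda'(s)=\Tr\cA-(1-s)\Tr\big(P^c\cL^sP(\cI-(1-s)\cA)^{-1}P\cL^sP^c\big).
\]
By \eqref{eq:res}, $(\cI-(1-s)\cA)^{-1}P\cL^s=P\cL^{w_s}$. Hence $\Lambda'(s)=|W|\int\phi/(1-s\phi)-\int_{W^c}p(s,z)\,\der z$. Integrating, with $\Lambda(0)=\logdet(\cI-\cK_W)$ and $\Lambda(1)=0$, completes the proof.\qed

\medskip
The next bound replaces the eigenvalue estimate of \cite{PL}.

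\begin{lem}\label{lem:leak}
We have $0\le d_W\le(1-M)^{-4}\cE_W$. If $Y$ is finite, $W\subset U$ and $A\subset U^c$, then
\[
\int_A\big(q^{w_s}(z|Y)+p(s,z)\big)\der z\le\frac2{(1-M)^2}\HS{\Pi_YTP_{U^c}}^2+3\sup_w\HS{P_U\cL^wP_A}^2 .
\]
\end{lem}

\begin{proof}
By Cauchy--Schwarz, $\int_Ap(s,z)\,\der z\le\sup_w\HS{P\cL^wP_A}^2$. With $A=W^c$ and Lemma~\ref{lem:off}, this bounds $d_W$.

Since $L^w[Y]\ge K[Y]$, we have $q^w(z|Y)\le\|\Pi_YB^wk_z\|^2$. The integral of the latter over $A$ is $\HS{\Pi_YB^wTP_A}^2$. Now $B^wT=T(\cI+w\cL^w)$, and $\|\cI+w\cL^w\|\le(1-M)^{-1}$. Insert $P_{U^c}+P_U$ after $T$ and use $P_UP_A=0$ to get
\[
\HS{\Pi_YB^wTP_A}\le(1-M)^{-1}\HS{\Pi_YTP_{U^c}}+\HS{P_U\cL^wP_A}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{th:valid}}

A \emph{stationary subspace} is a closed subspace $V\subset L^2(\X)$ that depends measurably on $X$ and is translated when $X$ is. Its dimension per unit volume, in the sense of Murray and von Neumann, is $\Dim V=\E\HS{P_Q\Pi}^2$, where $\Pi$ is the projection onto $V$. The properties we need are proved in Lemma~\ref{lem:dim}. For $E\subset\X^*$ of finite measure, the space $PW_E$ of $L^2$ functions whose Fourier transform vanishes outside $E$ has $\Dim PW_E=|E|$.

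\begin{lem}\label{lem:full}
If $\phi$ is a spectral density with $|\{\phi>0\}|>\rho^*$, then $\Dim V^\phi_X=\rho^*$.
\end{lem}

\begin{proof}
Choose a compact set $E$ with $|E|>\rho^*$ and $\inf_E\phi>0$. Fix $\epsilon>0$, and put $E_j=E+\cB(0,\epsilon-\epsilon/j)$ for $j\ge1$ and $E'=E+\cB(0,\epsilon)$. Let $O_j$ be the set of points $z\in\X$ such that some $f\in PW_{E_j}$ vanishes on $X\setminus\cB(0,j)$ but not at $z$. For the spectral density $\one_{E_j}$, this is the set where the continuous function $z\mapsto\dist(k_z,V_{X\setminus\cB(0,j)})$ is positive.

The sets $O_j$ are open and increasing; let $O$ be their union. For a closed ball $A$ and any $j_0$, compactness gives $\{A\subset O\}=\bigcup_{j\ge j_0}\{A\subset O_j\}$. This is therefore a tail event.

By Lemma~\ref{lem:dim}(c), $\Dim V_X^{\one_E}\le\rho^*<\Dim PW_E$. So, with positive probability, a nonzero element of $PW_E$ vanishes on $X$, and then $O\ne\emptyset$. Hence $\mathbb P(A\subset O)>0$ for some ball $A$ of positive radius. By (F2) this probability is $1$, and by stationarity $O=\X$ almost surely.

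Let $x\in X$. There are $j$ and $f\in PW_{E_j}$ such that $f(x)\ne0$ and $f$ is nonzero at only finitely many other points $y\in X$. For each such $y$, multiply $f$ by $z\mapsto e^{2i\pi\langle\eta_y,z-y\rangle}-1$, where $\langle\eta_y,x-y\rangle\notin\Z$ and $\sum_y\|\eta_y\|\le\epsilon/j$. The product lies in $PW_{E'}$ and vanishes on $X\setminus\{x\}$ but not at $x$.

The spectral density $\psi=\max(\phi,\one_{E'\setminus E})$ is bounded away from zero on $E'$, so this product has the form $T^\psi g$ with $g\in L^2$. Hence $k^\psi_x\notin V^\psi_{X\setminus\{x\}}$ for all $x\in X$. Lemma~\ref{lem:dim}(c) and (d), with the lexicographic order, give $\Dim V^\psi_X=\rho^*$.

Finally, let $J$ be the Fourier multiplier with symbol $\sqrt\phi$ on $E'\setminus E$ and $1$ elsewhere. Then $Jk_x^\psi=k_x^\phi$ and $\ker J\subset PW_{E'\setminus E}$. Lemma~\ref{lem:dim}(b) gives $\rho^*-|E'\setminus E|\le\Dim V_X^\phi\le\rho^*$. Since $E$ is compact, $|E'\setminus E|\to0$ as $\epsilon\to0$.
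\end{proof}

Put $c_M=-\log(1-M)$. By \eqref{eq:v}, for $y\notin Y$,
\begin{equation}\label{eq:lip}
D_W(Y\cup\{y\})-D_W(Y)=\log\frac{v^{w_1}(y|Y)}{v^{w_0}(y|Y)}\in[0,c_M].
\end{equation}
Under $(\mathcal W)$, $\int_{W_n}\int_{W_n^c}|f(x-z)|^2\der z\,\der x=o(|W_n|)$ uniformly for $f$ in a compact subset of $L^2$. Thus $\cE^\theta_W$, $d^\theta_W$ and $\HS{PT^\theta P^c}^2$ are $o(|W|)$ uniformly in $\theta$. Since $\HS{\Pi_YTP^c}\le\HS{P^c\Pi_Y}+\HS{PTP^c}$, Lemmas~\ref{lem:leak} and~\ref{lem:off} give
\begin{equation}\label{eq:Dleak}
0\le D_W^\theta(Y)\le C\HS{P^c\Pi^\theta_Y}^2+o(|W|),
\end{equation}
where $C$ depends only on $M$ and the remainder is uniform in $\theta$ and $Y$.

\medskip
\emph{The case where $\beta_\theta>\rho^*$ for all $\theta$.} For $r\ge\sqrt d$, let $a_r(\theta;X)=\HS{P_Q\Pi^\theta_{X\cap\cB(0,r)}}^2$ and $I_r=\{i\in\Z^d:\cB(i,r)\subset W\}$. Then $\#I_r/|W|\to1$. Since $\Pi_Y$ increases with $Y$,
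\begin{equation}\label{eq:tile}
\sum_{i\in I_r}a_r(\theta;X-i)\le\HS{P\Pi^\theta_{X\cap W}}^2=N(W)-\HS{P^c\Pi^\theta_{X\cap W}}^2 .
\end{equation}

Fix $\epsilon>0$. By Lemma~\ref{lem:full}, $\E a_r(\theta;X)\uparrow\rho^*$ as $r\to\infty$. By continuity, each parameter therefore has a neighbourhood $\Theta'$ and a radius $r$ such that $\E\inf_{\Theta'}a_r\ge\rho^*-\epsilon$. Then \eqref{eq:Dleak} and \eqref{eq:tile} give
\[
\E\sup_{\Theta'}D^\theta_W(X\cap W)\le C\epsilon|W|+o(|W|).
\]
By \eqref{eq:lip}, this supremum is $c_M$-Lipschitz in the configuration. As in \cite{PL}, we apply (F4) and the Borel--Cantelli lemma, and get $\limsup_n\sup_{\Theta'}D^\theta_W/|W|\le C\epsilon$ almost surely. Cover $\Theta$ by finitely many such neighbourhoods and let $\epsilon\to0$. This shows that $\sup_\Theta D_W^\theta/|W|\to0$ almost surely.

\medskip
\emph{The general upper bound.} We have $\beta\ge\min_\theta\int\phi_\theta>0$. Take $\lambda\in(0,1)$ with $\lambda\rho^*<\beta$, and let $X'$ retain each point of $X$ independently with probability $\lambda$. Then $X'$ and $X\setminus X'$ are DPPs with spectral densities $\lambda\phi^*$ and $(1-\lambda)\phi^*$. By \eqref{eq:lip},
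\[
D^\theta_W(X\cap W)\le D^\theta_W(X'\cap W)+c_M\,\#\big((X\setminus X')\cap W\big).
\]
The previous case applies to $X'$. By (F4), the last term divided by $|W|$ tends almost surely to $c_M(1-\lambda)\rho^*$. Letting $\lambda\rho^*\uparrow\min(\beta,\rho^*)$ proves \eqref{eq:upper}.

\medskip
\emph{The lower bound.} Here $S=\{\phi_\theta>0\}$ has finite measure. Let $\Xi$ be the projection onto $PW_S$, let $(\mu_i)$ be the eigenvalues of $P\Xi P$, and let $0<\eta<m$. The operator $TPT$ has the same nonzero eigenvalues as $P\cK P$, and $P\cK P\le P\Xi P$. Following Landau \cite{Landau}, the number of its eigenvalues above $\eta$ is thus at most
\[
\sum_i\mu_i+\frac1\eta\sum_i\mu_i(1-\mu_i)=\beta_\theta|W|+\frac1\eta\HS{P\Xi P^c}^2=\beta_\theta|W|+o(|W|).
\]
So $\langle B^{w_0}g,g\rangle\le\|g\|^2/(1-\eta)$ on a subspace of $V_{X\cap W}$ of dimension at least $N(W)-\beta_\theta|W|-o(|W|)$. On the other hand, $\langle B^{w_1}g,g\rangle\ge\|g\|^2/(1-m)$ on $V_{X\cap W}\subset PW_S$.

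Now $D_W$ is the sum of the logarithms of the eigenvalues of the form $B^{w_1}$ relative to $B^{w_0}$ on $V_{X\cap W}$. All of them are at least $1$. By the min-max principle,
\[
D_W(X\cap W)\ge\big(N(W)-\beta_\theta|W|-o(|W|)\big)_+\log\frac{1-\eta}{1-m}.
\]
By (F4), $N(W)/|W|\to\rho^*$ almost surely. Letting $\eta\to0$ proves \eqref{eq:lower}.\qed

\subsection{Proof of Theorem \ref{th:true}}

Here $\theta=\theta^*$. Fix a weight $w$ and a point $z$. Put $\cA=P\cL^wP$, $g=\one_WL^w(\cdot,z)$ and
\[
h(t)=t\langle(\cI+t\cA)^{-1}g,g\rangle .
\]
We claim that, for $t_1,t_2>0$,
\begin{equation}\label{eq:dom}
t_1\cA\le\cL_{[W]}\le t_2\cA\quad\Longrightarrow\quad h(t_1)\le\E q^w(z|X\cap W)\le h(t_2).
\end{equation}
Let $Y_t$ be the process of (F1) with kernel $tL^w$. Adding $tg(x)\overline{g(y)}$ to this kernel multiplies $\det(tL^w[Y])$ by $1+q^w(z|Y)$, and multiplies $\det(\cI+t\cA)$ by $1+h(t)$. Both densities integrate to one, so $\E q^w(z|Y_t)=h(t)$. (For finite DPPs this identity appears in \cite{MDK}.) The function $x\mapsto x/(1+x)$ is operator monotone. By (F1) and (F3), $X\cap W$ therefore lies stochastically between $Y_{t_1}$ and $Y_{t_2}$. Since $q^w(z|\cdot)$ is bounded and increasing, \eqref{eq:dom} follows.

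Now take $w=w_s$. We have
\[
\cI-TPT\ge\cI-Tw_sT=(1-s)(\cI-TPT)+s(\cI-\cK)\ge(1-sM)(\cI-TPT),
\]
so \eqref{eq:dom} applies with $t_1=1-sM$ and $t_2=1$. By \eqref{eq:res}, $\one_WL^s(\cdot,z)=(\cI+(1-s)\cA)^{-1}g$, and thus $p(s,z)=h(1-s)$. Consequently
\[
h(1-sM)-h(1-s)\le\E\gamma_W(s,z;X)\le h(1)-h(1-s).
\]
Since $\|\cA\|\le M/(1-M)$, the derivative $h'(t)=\|(\cI+t\cA)^{-1}g\|^2$ lies between $(1-M)^2\|g\|^2$ and $\|g\|^2$ on $[0,1]$. Integrating over $z\in W^c$ gives
\[
s(1-M)^3\HS{P\cL^{w_s}P^c}^2\le\int_{W^c}\E\gamma_W(s,z;X)\,\der z\le s\HS{P\cL^{w_s}P^c}^2 .
\]
Lemma~\ref{lem:off} and Proposition~\ref{prop:formula} complete the proof.\qed

\medskip
For later use, \eqref{eq:dom} with $w=0$, $t_1=1$ and $t_2=(1-M)^{-1}$ gives, at the true parameter,
\begin{equation}\label{eq:truedecay}
\E\|\Pi_{X\cap W}k_z\|^2\le\frac1{1-M}\int_W|K_0(x-z)|^2\,\der x .
\end{equation}

\subsection{Proof of Theorem \ref{th:surface}(i)}

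Condition $(\mathcal R_1)$ bounds $\phi_\theta$ in the Sobolev space $H^1$. Hence
\begin{equation}\label{eq:moment}
\sup_\theta\int(1+\|x\|^2)|K_0^\theta(x)|^2\,\der x<\infty .
\end{equation}
Away from the true parameter, the following lemma takes the place of \eqref{eq:truedecay}.

\begin{lem}\label{lem:decay}
Under $(\mathcal R_1)$, there is a bounded function $\epsilon(t)$, tending to $0$ as $t\to\infty$, such that for all windows $W$ and all $t\ge0$,
\[
\E\sup_\theta\HS{\Pi^\theta_{X\cap W}T^\theta P_{(W^{2t})^c}}^2\le\epsilon(t)\big(\Per(W)+\Per(W^t)\big).
\]
\end{lem}

\begin{proof}
Let $a$, $G$, $\Psi$ and $h_0$ be given by Lemma~\ref{lem:cutoff}; they do not depend on $\theta$. Choose a smooth function $\chi\ge0$ supported in $(-1,1)^d$ with $\sum_{i\in\Z^d}\chi(\cdot-i)=1$. Let $f_i$ have Fourier transform $\phi_\theta\,\chi(\cdot-i)$, and put
\[
\mu_i=\inf_{\cB(i,a+\sqrt d)}\phi_\theta,\qquad\kappa_\theta=\sum_{i\in\Z^d}|f_i|^2/\mu_i .
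\]
On the support of $\chi(\cdot-i)$ we have $\mu_i\ge\inf_{\cB(\xi,a+2\sqrt d)}\phi_\theta$. Plancherel's theorem and $(\mathcal R_1)$ then give $\sup_\theta\int(1+\|x\|^2)\kappa_\theta(x)\,\der x<\infty$.

Fix $z$ and let $f=GK_0(\cdot-z)=\sum_iGf_i(\cdot-z)$. The $i$-th term has spectrum in $\cB(i,a+\sqrt d)$, and these balls have bounded overlap. Hence
\[
\int\frac{|\hat f|^2}{\phi_\theta}\le C\int G(x)^2\kappa_\theta(x-z)\,\der x .
\]
So $f=Tg$, where $\|g\|^2$ is the left-hand side. Since $G=1$ on $X\cap W$, the function $T(g-k_z)$ vanishes there. Therefore $\|\Pi_{X\cap W}k_z\|=\|\Pi_{X\cap W}g\|\le\|g\|$.

Integrate over $z\notin W^{2t}$, using $G^2\le4$ on $W^t$ and $G^2\le2\Psi$ elsewhere:
\[
\HS{\Pi_{X\cap W}TP_{(W^{2t})^c}}^2\le C\int_{W^t}\int_{(W^{2t})^c}\kappa_\theta(x-z)\,\der z\,\der x+C\int_{(W^t)^c}\Psi .
\]
By \eqref{eq:per}, the first term is at most $C\Per(W^t)/(1+t)$. The second does not depend on $\theta$, and its mean is at most $C\Per(W)\int_{\|x\|\ge t}\|x\|h_0(x)\,\der x$.
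\end{proof}

To prove (i), use Proposition~\ref{prop:formula} and Lemma~\ref{lem:leak} with $U=W$ and $A=W^c$. The first term of that lemma is bounded by Lemma~\ref{lem:decay} with $t=0$. The second is at most $C\cE^\theta_W\le C'\Per(W)$, by Lemma~\ref{lem:off}, \eqref{eq:per} and \eqref{eq:moment}.\qed

\subsection{Proof of Theorem \ref{th:surface}(ii)}

Uniformity in $\theta$ requires the continuity in $\theta$ of $v^w(z|X\cap H_\n)$. This is not automatic: the configuration is infinite, and $\phi_{\theta'}/\phi_\theta$ may be unbounded. We obtain it from the next lemma.

\begin{lem}\label{lem:dense}
Assume $(\mathcal R_1)$, $(\mathcal R_2)$ and $\phi^*=\phi_{\theta^*}$. Fix $\theta$ and $\n$. Put $Y=X\cap H_\n$ and $\mathcal D=\bigcup_{\epsilon>0}\cK^\epsilon L^2$, where $\cK^\epsilon$ is the $\epsilon$-th power of the operator with symbol $\phi_\theta$. Almost surely, $\mathcal D\cap V_Y^\perp$ is dense in $V_Y^\perp$.
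\end{lem}

\begin{proof}
Almost surely, the numbers $\langle y,\n\rangle$, $y\in X$, are distinct. Order $X$ accordingly, and let $X_{<y}$ be the set of points preceding $y$. For a spectral density $\psi$, put
\[
\delta_y(\psi)=\dist(k^\psi_y,V^\psi_{X_{<y}}),\qquad F(\psi)=\E\sum_{y\in X\cap Q}\log\delta_y(\psi)^2\in[-\infty,\infty).
\]
Both increase with $\psi$, because $\delta_y(\psi)^2$ is the infimum of $\int|r|^2\psi$ over a fixed set of trigonometric polynomials $r$. Moreover,
\begin{equation}\label{eq:F}
F(\psi)=\lim_{j\to\infty}j^{-d}\,\E\logdet K^\psi[X\cap jQ].
\end{equation}
Indeed, the log-determinant is the sum over $y\in X\cap jQ$ of $\log\dist(k_y,V_{X_{<y}\cap jQ})^2$. Each term lies between $\log\delta_y(\psi)^2$ and $\log\int\psi$. If $\cB(y,r)\subset jQ$, it is also at most $\log\dist(k_y,V_{X_{<y}\cap\cB(y,r)})^2$, which decreases to $\log\delta_y(\psi)^2$ as $r\to\infty$. Stationarity and monotone convergence give \eqref{eq:F}.

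By Andr\'eief's identity,
\[
\det K^\psi[\{y_1,\dots,y_N\}]=\frac1{N!}\int\big|\det(e^{2i\pi\langle y_j,\xi_l\rangle})_{j,l}\big|^2\prod_l\psi(\xi_l)\,\der\xi .
\]
Suppose that $\psi^{p_0}$ is integrable and $0<p_0<1<p$. H\"older's inequality and \eqref{eq:F} give
\begin{equation}\label{eq:convex}
F(\psi)\le\frac{p-1}{p-p_0}F(\psi^{p_0})+\frac{1-p_0}{p-p_0}F(\psi^p).
\end{equation}

Relative entropy is non-negative, so $\E l(\theta^*|X)\ge0$ on every window. Since $L_{[W]}[\cdot]\le(1-M)^{-1}K[\cdot]$ and $\logdet(\cI-\cK_W)\le0$, this yields $F(\phi^*)\ge-1-c_M\rho^*$. By \eqref{eq:convex}, $F((\phi^*)^p)>-\infty$ for all $p>1$. By $(\mathcal R_2)$, $\phi=\phi_\theta$ dominates one of these powers, so $F(\phi)>-\infty$. Applying \eqref{eq:convex} to $\phi$ shows that $F(\phi^p)\uparrow F(\phi)$ as $p\downarrow1$. By monotonicity, almost surely,
\begin{equation}\label{eq:delta}
\delta_y(\phi^p)\uparrow\delta_y(\phi)>0\quad\text{as }p\downarrow1,\quad\text{for all }y\in X.
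\end{equation}

Let $e_y=(k_y-\Pi_{X_{<y}}k_y)/\delta_y(\phi)$, and let $e_y^{(p)}$ be the corresponding unit vector for $\phi^p$. Since $k^{\phi^p}_x=\cK^{(p-1)/2}k_x$, the vector $g_p=\cK^{(p-1)/2}e^{(p)}_y\in\mathcal D$ satisfies
\[
g_p\perp V_{X_{<y}},\qquad\|g_p\|\le1,\qquad\langle g_p,e_y\rangle=\delta_y(\phi^p)/\delta_y(\phi).
\]
By \eqref{eq:delta}, $g_p\to e_y$. If $y\in X\setminus Y$, then $Y\subset X_{<y}$, so $e_y$ belongs to the closure of the vector space $\mathcal D\cap V_Y^\perp$.

Next, let $V'=\{g:Tg\in V_X^{\phi^2}\}$. Since $T$ is injective, Lemma~\ref{lem:dim}(b) and (c) give $\Dim V'\le\rho^*$. The space $V'$ contains $V_X$, hence all the $e_y$. By Lemma~\ref{lem:dim}(d) and (a), the $e_y$ form an orthonormal basis of $V'$. Furthermore, $V'^\perp$ is the closure of $T\big((V_X^{\phi^2})^\perp\big)$, which is contained in $\mathcal D\cap V_X^\perp$.

Finally, a vector of $V_Y^\perp$ is orthogonal to $e_y$ for every $y\in Y$. It therefore lies in the closed span of $V'^\perp$ and of the $e_y$ with $y\notin Y$, and so in the closure of $\mathcal D\cap V_Y^\perp$.
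\end{proof}

Let $W=R\Omega$, where $R$ runs through an arbitrary sequence tending to infinity. We treat the two sets of assumptions together. Note that $|\gamma^\theta_W|\le K^\theta_0(0)/(1-M)$ is uniformly bounded.

\medskip
\emph{Step 1: locations far from the window.} We claim that
\begin{equation}\label{eq:far}
\epsilon_1(t):=\limsup_{R\to\infty}R^{1-d}\,\E\sup_\theta\int_0^1\int_{(W^{3t})^c}|\gamma_W^\theta|\,\der z\,\der s\underset{t\to\infty}\longrightarrow0 .
\end{equation}
Apply Lemma~\ref{lem:leak} with $U=W^{2t}$ and $A=(W^{3t})^c$. Under $(\mathcal R_1)$, the first term is bounded by Lemma~\ref{lem:decay}. If $\Theta=\{\theta^*\}$, it is bounded by \eqref{eq:truedecay} and \eqref{eq:per}. The second term is bounded by \eqref{eq:off2}. The series there tends to $0$ uniformly in $\theta$ as $t\to\infty$, by dominated convergence and either \eqref{eq:moment} or \eqref{eq:szego}. Since $\Per(W^t)\sim R^{d-1}\Per(\Omega)$ for each fixed $t$, the claim follows.

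\medskip
\emph{Step 2: the limit at a boundary point.} Almost every $u\in\partial\Omega$ has a unique outer normal $\n=\n(u)$. For such $u$, the sets $W_R=R(\Omega-u)$ increase with $R$, are contained in $H_\n$, and exhaust its interior. Fix $u$ and $\theta$. We claim that almost surely, for all $s$ and $z$,
\begin{equation}\label{eq:local}
\gamma^{\theta'}_{W_R}(s,z;X)\longrightarrow\gamma^\theta_{H_\n}(s,z;X)\quad\text{as }R\to\infty\text{ and }\theta'\to\theta .
\end{equation}
The first term of \eqref{eq:gamma} is continuous in the parameter, so we consider the second. Let $w_R$ and $w$ be the weights $w_s$ of $W_R$ and of $H_\n$. Put $Y_R=X\cap W_R$ and $Y=X\cap H_\n$. Almost surely no point of $X$ lies on $\partial H_\n$, so $Y_R\uparrow Y$.

For finite $Y'\subset Y$ and large $R$, we have $v^{w_R}_{\theta'}(z|Y_R)\le v^w_{\theta'}(z|Y')$, and the right-hand side is continuous in $\theta'$. Letting $Y'\uparrow Y$ gives $\limsup v^{w_R}_{\theta'}(z|Y_R)\le v^w_\theta(z|Y)$.

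For the opposite inequality we use the dual form of \eqref{eq:v},
\begin{equation}\label{eq:dual}
v^w(z|Y)=\sup_{g\perp V_Y}\Big(2\operatorname{Re}Tg(z)+\int w|Tg|^2-\|g\|^2\Big).
\end{equation}
It holds because $2\operatorname{Re}\langle g,r\rangle-\langle(B^w)^{-1}g,g\rangle\le\langle B^wr,r\rangle$, with equality for $g=B^wr$, and because $B^wr\perp V_Y$ when $r$ is the optimal residual in \eqref{eq:v}.

If $\Theta=\{\theta^*\}$, any $g\perp V_Y$ is also admissible for $Y_R$, and $w_R\uparrow w$ almost everywhere. This gives the required lower limit. Otherwise, Lemma~\ref{lem:dense} allows us to restrict \eqref{eq:dual} to $g\in\mathcal D$. For such $g$, the function $f=T^\theta g$ satisfies $\int|\hat f|^2/\phi_\theta^p<\infty$ for some $p>1$. By $(\mathcal R_2)$, $\phi_{\theta'}\ge\phi_\theta^p$ for $\theta'$ close to $\theta$, and $\phi_{\theta'}\to\phi_\theta$ pointwise. Hence $f=T^{\theta'}g'$, where $\|g'\|^2=\int|\hat f|^2/\phi_{\theta'}\to\|g\|^2$. Since $f$ vanishes on $Y_R$,
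\[
v^{w_R}_{\theta'}(z|Y_R)\ge2\operatorname{Re}f(z)+\int w_R|f|^2-\|g'\|^2\longrightarrow2\operatorname{Re}f(z)+\int w|f|^2-\|g\|^2 .
\]
Taking the supremum over $g$ proves \eqref{eq:local}.

\medskip
\emph{Step 3: averaging along the boundary.} Fix $t$ and define
\[
A_R(\theta,u;X)=\int_0^1\int_0^{3t}\gamma^\theta_{R(\Omega-u)}(s,\tau\n(u);X)\,\der\tau\,\der s .
\]
Define $A_\infty$ in the same way, with $H_{\n(u)}$ in place of $R(\Omega-u)$. By the local Steiner formula \cite[Section 4.2]{Schneider}, Lebesgue measure on $W^{3t}\setminus W$ is the image of $\der u\,\der\tau$ on $\partial W\times(0,3t]$ under $(u,\tau)\mapsto u+\tau\n(u)$, plus a positive measure of mass $O(R^{d-2})$. Hence, uniformly in $\theta$ and $X$,
\begin{equation}\label{eq:near}
R^{1-d}\int_0^1\int_{W^{3t}\setminus W}\gamma^\theta_W\,\der z\,\der s=\int_{\partial\Omega}A_R(\theta,u;X-Ru)\,\der u+O(1/R).
\end{equation}

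For any bounded measurable $f$,
\begin{equation}\label{eq:lln}
\int_{\partial\Omega}f(u;X-Ru)\,\der u\longrightarrow\int_{\partial\Omega}\E f(u;X)\,\der u\quad\text{in }L^2 .
\end{equation}
Indeed, by mixing, the covariance of the integrands at $u\ne u'$ tends to $0$, and the diagonal of $\partial\Omega\times\partial\Omega$ is negligible because $d\ge2$.

Let $\omega_\eta(\theta,u;X)$ be the supremum of $|A_R(\theta',u;X)-A_\infty(\theta,u;X)|$ over $R\ge1/\eta$ and $\dist(\theta',\theta)<\eta$. By \eqref{eq:local} and dominated convergence, $\int\E\omega_\eta(\theta,u;X)\,\der u\to0$ as $\eta\to0$. Given $\epsilon>0$, cover $\Theta$ by finitely many open balls, with centres $\theta_i$ and radii $\eta_i$, for which this integral is at most $\epsilon$. For $\theta$ in the $i$-th ball, letting $R\to\infty$ shows that $|A_\infty(\theta,u;X)-A_\infty(\theta_i,u;X)|\le\omega_{\eta_i}(\theta_i,u;X)$ almost surely. Now apply \eqref{eq:lln} to the finitely many functions $A_\infty(\theta_i,\cdot)$ and $\omega_{\eta_i}(\theta_i,\cdot)$. This gives
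\begin{equation}\label{eq:unif}
\limsup_{R\to\infty}\E\sup_\theta\Big|\int_{\partial\Omega}\big(A_R(\theta,u;X-Ru)-\E A_\infty(\theta,u;X)\big)\der u\Big|\le2\epsilon ,
\end{equation}
so the left-hand side is zero.

It remains to let $t\to\infty$. For fixed $\theta$, apply the Steiner formula and \eqref{eq:local} to $\E|\gamma^\theta_W|$ on $W^{t'}\setminus W^{3t}$, and let $t'\to\infty$. With \eqref{eq:far}, we obtain
\[
\int_{\partial\Omega}\int_0^1\int_{3t}^\infty\E\big|\gamma^\theta_{H_{\n(u)}}(s,\tau\n(u);X)\big|\,\der\tau\,\der s\,\der u\le\epsilon_1(t)\quad\text{for every }\theta .
\]
Taking for $\Omega$ a cube with a face of outer normal $\n$ shows that \eqref{eq:b} converges absolutely. The expansion now follows from Proposition~\ref{prop:formula}, \eqref{eq:far}, \eqref{eq:near} and \eqref{eq:unif}. Its positivity at $\theta^*$ follows from \eqref{eq:rate}.\qed

\appendix

\section{Technical lemmas}

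\begin{lem}\label{lem:off}
Let $\phi\le M$ be a spectral density, $w$ a weight and $U$ a window. Then
\begin{equation}\label{eq:off1}
(1+M)^{-4}\cE_U\le\HS{P_U\cL^wP_{U^c}}^2\le(1-M)^{-4}\cE_U .
\end{equation}
If $U\subset\R^d$ is convex and $t>0$, then
\begin{equation}\label{eq:off2}
\HS{P_U\cL^wP_{(U^t)^c}}\le\Per(U^t)^{1/2}\sum_{j\ge1}jM^{j-1}\Big(\int_{\|x\|\ge t/j}\|x\|\,|K_0(x)|^2\der x\Big)^{1/2}.
\end{equation}
\end{lem}

\begin{proof}
We have $(\cI-\cK w)\cL^w=\cL^w(\cI-w\cK)=\cK$, and $P_U$ commutes with $w$. Hence
\[
(\cI-\cK w)[P_U,\cL^w](\cI-w\cK)=[P_U,\cK].
\]
Since $\|\cK w\|\le M$ and $\HS{[P_U,\cA]}^2=2\HS{P_U\cA P_{U^c}}^2$ for self-adjoint $\cA$, this gives \eqref{eq:off1}.

Write $\cK(w\cK)^{j-1}=\cA_1\cdots\cA_j$, where each $\cA_i$ is $\cK w$ or $\cK$, and put $P_i=P_{U^{it/j}}$. Then
\[
P_0\cA_1\cdots\cA_j(\cI-P_j)=\sum_{i=1}^j(P_0\cA_1)\cdots(P_{i-1}\cA_i)(\cI-P_i)\cA_{i+1}\cdots\cA_j(\cI-P_j).
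\]
The $i$-th term has Hilbert--Schmidt norm at most $M^{j-1}\HS{P_{i-1}\cK(\cI-P_i)}$. Apply \eqref{eq:per}, use that the perimeter is increasing among convex bodies, and sum over $i$ and $j$.
\end{proof}

Parts (b) and (d) of the next lemma are instances of the mass transport principle.

\begin{lem}\label{lem:dim}
Let $V$ and $V'$ be stationary subspaces and let $\phi$ be a spectral density.
\begin{itemize}
\item[(a)] If $V\subset V'$ and $\Dim V'\le\Dim V<\infty$, then $V=V'$ almost surely.
\item[(b)] If $J$ is a bounded Fourier multiplier, then $\Dim V=\Dim(V\cap\ker J)+\Dim\overline{JV}$.
\item[(c)] $\Dim V_X\le\rho^*$.
\item[(d)] Suppose that $X$ is totally ordered by a translation-invariant rule, and that almost surely $k_y\notin V_{X_{<y}}$ for all $y\in X$. Let $e_y$ be the normalization of $k_y-\Pi_{X_{<y}}k_y$. Then the $e_y$ are orthonormal, and their closed span has $\Dim$ equal to $\rho^*$.
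\end{itemize}
\end{lem}

\begin{proof}
(a) The projection $\Pi$ onto $V'\ominus V$ satisfies $P_Q\Pi=0$ almost surely. By stationarity the same holds for all integer translates of $Q$, so $\Pi=0$.

(b) The polar decomposition of $J$ restricted to $V$ gives a translation-covariant partial isometry $\mathcal U$ from $V\ominus(V\cap\ker J)$ onto $\overline{JV}$. By stationarity,
\[
\E\HS{\mathcal UP_Q}^2=\sum_{i\in\Z^d}\E\HS{P_{Q+i}\,\mathcal UP_Q}^2=\sum_{i\in\Z^d}\E\HS{P_Q\,\mathcal UP_{Q-i}}^2=\E\HS{P_Q\,\mathcal U}^2 .
\]
The two ends are the values of $\Dim$ on these two spaces.

(c) Inequality \eqref{eq:tile} holds for any spectral density. Take expectations, divide by $|W|$, and let $W$ run through growing cubes. This gives $\E\HS{P_Q\Pi_{X\cap\cB(0,r)}}^2\le\rho^*$. Now let $r\to\infty$.

(d) If $y'$ precedes $y$, then $e_{y'}\in V_{X_{<y}}$, which is orthogonal to $e_y$. By stationarity,
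\[
\E\sum_{y\in X}\|P_Qe_y\|^2=\sum_{i\in\Z^d}\E\sum_{y\in X\cap Q}\|P_{Q-i}e_y\|^2=\E N(Q)=\rho^*.\qedhere
\]
\end{proof}

The last lemma constructs a cut-off function that equals $1$ at every observed point. Its bandwidth is deterministic, although $X$ contains arbitrarily dense clusters. The proof removes points scale by scale, in the spirit of the sparse-set decompositions of G\'acs \cite{Gacs}.

\begin{lem}\label{lem:cutoff}
Let $\X=\R^d$. There are $a<\infty$ and a function $h_0\ge0$ with $\int(1+\|x\|)h_0(x)\,\der x<\infty$, depending only on $d$ and $\rho^*$, with the following property. For every window $W$ there is a random field $\Psi$, defined on an extension of the probability space, such that $\E\Psi(x)=\int_Wh_0(x-y)\,\der y$ and, almost surely, some Schwartz function $G$ satisfies
\[
\operatorname{supp}\hat G\subset\cB(0,a),\qquad G=1\text{ on }X\cap W,\qquad0\le G\le\min(2,\Psi).
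\]
\end{lem}

\begin{proof}
\emph{Decomposition of $X$.} Let $\tau$ be uniform on $Q$ and let $\zeta_0,\zeta_1,\dots$ be uniform on $\{0,1\}^d$, all independent of each other and of $X$. For $j\ge0$, call $j$-cubes the sets $\tau+\sum_{l<j}2^l\zeta_l+2^j(i+Q)$, $i\in\Z^d$. They form a stationary nested system of partitions.

Put $m_j=A(j+1)(j+2)$, with an integer $A$ chosen below. Let $X_0=X$. Let $X_{j+1}$ consist of the points of $X_j$ whose $j$-cube contains more than $m_j$ points of $X_j$.

Condition on the partitions, and let $Z_j$ be the number of points of $X_j$ in a given $j$-cube. It is an increasing function of the restriction of $X$ to that cube. Moreover $Z_{j+1}$ is a sum of $2^d$ copies of $Z_j\one_{\{Z_j>m_j\}}$ attached to disjoint cubes.

Put $t_j=1+1/(j+1)$ and $\Gamma=\exp((e^2-1)\rho^*)>1$, and choose $A$ such that $(1+e^{-A}\Gamma)^{2^d}\le\Gamma$. We claim that $\E e^{t_jZ_j}\le\Gamma$ for all $j$. For $j=0$ this holds because $Z_0$ is distributed as a sum of independent Bernoulli variables \cite{HKPV}, with mean $\rho^*$. If it holds for $j$, then (F3), monotone convergence and the identity $(t_j-t_{j+1})m_j=A$ give
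\[
\E e^{t_{j+1}Z_{j+1}}\le\big(1+\E[e^{t_{j+1}Z_j}\one_{\{Z_j>m_j\}}]\big)^{2^d}\le(1+e^{-A}\Gamma)^{2^d}\le\Gamma .
\]
Since $x\le e^{x/2}$, it follows that $\E Z_{j+1}\le2^d\Gamma e^{-m_j/2}$. The intensity $\rho_j=2^{-jd}\E Z_j$ of the stationary process $X_j$ thus decays faster than any exponential in $j$. In particular, almost surely $X_j\cap W$ is empty for large $j$.

The set $X_j\setminus X_{j+1}$ has at most $m_j$ points in each $j$-cube. Sorting the cubes by the parities of their indices, we split it into at most $2^dm_j$ sets that are $2^j$-separated.

\medskip
\emph{Construction of $G$.} Choose a Schwartz function $\psi$ with $0\le\psi\le\psi(0)=1$ and spectrum in some ball $\cB(0,a_0)$, such that
\[
\sum_{y\in Y,\ \|x-y\|\ge1/2}\psi(x-y)\le\frac14\quad\text{for all }x\text{ and all $1$-separated sets }Y.
\]
The last property is obtained by replacing $\psi$ with $\psi(\lambda\,\cdot)$ for large $\lambda$.

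Let $Y$ be finite and $2^j$-separated. The map $(c_y)\mapsto\big(1-\sum_{y'\ne y}c_{y'}\psi(2^{-j}(y-y'))\big)$ is a contraction of $[0,1]^Y$. With its fixed point, put $g_Y=\sum_yc_y\psi(2^{-j}(\cdot-y))$. This function equals $1$ on $Y$, takes values in $[0,2]$, and has spectrum in $\cB(0,2^{-j}a_0)$.

Let $G=1-\prod_Y(1-g_Y)$, where $Y$ runs over the finitely many separated sets into which $X\cap W$ has been split. Then $G$ is a Schwartz function equal to $1$ on $X\cap W$. Its spectrum lies in the ball of radius
\[
a=2^da_0\sum_{j\ge0}m_j2^{-j}<\infty .
\]
Since $|1-g_Y|\le1$, we have $0\le G\le2$ and, by telescoping,
\[
G(x)\le\sum_Yg_Y(x)\le\Psi(x):=\sum_{j\ge0}\sum_{y\in X_j\cap W}\psi(2^{-j}(x-y)).
\]
The mean of $\Psi$ has the stated form with $h_0=\sum_j\rho_j\psi(2^{-j}\cdot)$. The integrability of $(1+\|x\|)h_0$ follows from $\sum_j\rho_j2^{j(d+1)}<\infty$.
\end{proof}

\end{document}
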